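\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\um}{\underline{m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp thresholds for estimating the proportion of sources in general
information-plus-noise type matrices with unknown noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where $X_n$ is an
$n\times N$ matrix of independent standardized entries with bounded third absolute
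moments and $n/N\to c>0$. The non-random matrices $R_n$ and $T_n$ are unknown. We
assume that the eigenvalues of $T_n$ lie in a known positive interval of length
$\Delta$, that the nonzero eigenvalues of $\frac1N T_n^{1/2}R_nR_n^*T_n^{1/2}$ are
at least $a$, and that the number of sources $r=\operatorname{rank}R_n$ satisfies
$\kappa_0\le r/N\le\kappa_1<1$. We show that if $a>\Delta$, then $r$ can be estimated
from the eigenvalues of $C_n$ with error $n^{1-\delta}$ for some $\delta>0$, whatever
the noise level and without any gap in the spectrum. If $T_n$ commutes with
$R_nR_n^*$, it suffices that $a>\theta(\kappa_0)\Delta$, where
$\theta(\kappa)=1-\kappa$ for $\kappa\le\frac12$ and $\theta(\kappa)=1/(4\kappa)$ for
$\kappa\ge\frac12$. For complex Gaussian noise and $a<\theta(\kappa_0)\Delta$, no
estimator has error $o(n)$ uniformly. The threshold is therefore sharp for commuting
pairs, and for arbitrary pairs when $\kappa_0=0$.
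\end{abstract}

\noindent\textbf{Keywords:} Limiting spectral distribution, Number of sources,
Stieltjes transform, Contiguity

\section{Introduction}

The empirical spectral distribution (ESD) of a Hermitian matrix of order $n$ puts mass
$1/n$ at each eigenvalue, and a weak limit of ESDs is called a limiting spectral
distribution (LSD). The Stieltjes transform of a finite measure $F$ on the line is
$m_F(z)=\int(x-z)^{-1}dF(x)$.

An array of $n$ sensors, sampled $N$ times in spatially correlated noise, produces a
data matrix
\begin{equation}\label{model}
Y_n=N^{-1/2}T_n^{1/2}(R_n+X_n)=A_n+N^{-1/2}T_n^{1/2}X_n .
\end{equation}
Here $A_n=N^{-1/2}T_n^{1/2}R_n$ is the signal, $T_n$ is the noise covariance, and
$C_n=Y_nY_n^*$ is the general information-plus-noise type matrix. Dozier and
Silverstein \cite{DS} found the LSD of $C_n$ for $T_n=\sigma^2I$. Zhou, Bai and Hu
\cite{ZBH} allowed any $T_n$ that commutes with $S_n=A_nA_n^*$. They proved that if
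$n/N\to c$ and the paired eigenvalues $(u_i,t_i)$ of $S_n$ and $T_n$ have a limiting
distribution $H$, then the Stieltjes transform $m$ of the LSD solves
\begin{equation}\label{zbh}
(m,g)=\int\frac{(1,t)\,dH(u,t)}{\frac{u}{1+cg}-(1+cmt)z+t(1-c)} .
\end{equation}
(Their signal variable is $s=u/t$.) The density and the support of this LSD were
studied in \cite{ZHBS}. Deterministic equivalents without commutativity are given in
\cite{HLN}, and local laws and edge universality in \cite{HHB}.

These models are motivated by the detection problem, which is to find the number of
sources $r=\operatorname{rank}A_n$ when $r$ is comparable to $n$. Silverstein and
Combettes \cite{SC} proposed to count the eigenvalues above a gap in the spectrum.
Exact separation theorems justify this for sample covariance matrices \cite{BS99}, for
a signal in white noise \cite{LV,Cap} and for the commuting model \cite{BHSZ}. However,
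the gap is present only if the signal is strong compared with the noise level.

Without a gap, the available methods use other information. In the centered model one
can estimate the population spectrum \cite{EK,BCY,YKN}. For white noise one can
recover the spectrum of $S_n$ by free deconvolution \cite{RD}. For colored noise and
finitely many sources one can use a second sample that contains only noise \cite{NS}.
When both $A_n$ and $T_n$ are unknown, one faces the difficulty visible in
\eqref{zbh}: the unknown $H$ is a distribution on the plane, while the LSD is a
distribution on the line and does not determine $H$.

In this paper we find when the spectrum nevertheless determines $r$ up to $o(n)$.
Suppose that the eigenvalues of $T_n$ lie in a known interval of length $\Delta$, that
the nonzero eigenvalues of $S_n$ are at least $a$, and that
$\kappa_0\le r/N\le\kappa_1<1$. Under a third moment condition, we estimate $r$ with
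error $n^{1-\delta}$ as soon as $a>\Delta$, without assuming commutativity. In the
commuting model it is enough that $a>\theta(\kappa_0)\Delta$, where
\begin{equation}\label{theta}
\theta(\kappa)=\begin{cases}1-\kappa,&0\le\kappa\le1/2,\\
1/(4\kappa),&1/2\le\kappa<1.\end{cases}
\end{equation}
For complex Gaussian noise and $a<\theta(\kappa_0)\Delta$, we prove that no estimator
of $r/n$ is uniformly consistent. Neither the noise level nor the ratio $c$ enters
these thresholds. A threshold caused by uncertainty about the noise is called a wall
by Tandra and Sahai \cite{TS}, who studied the detection of a single signal.

The estimator inverts the Mar\v{c}enko--Pastur equation as if the data were pure noise.
We show that the resulting function continues analytically around the interval of
noise levels, and that its integral along this loop is exactly $2\pi i(n-r)/N$. For
$\kappa_0\le1/2$ the converse rests on the familiar fact that a Gaussian signal looks
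like noise. For $\kappa_0>1/2$ we construct two distributions $H$ with the same LSD and
different proportions of sources, and prove that the joint laws of the eigenvalues are
contiguous. For this we split a white component off the noise, as in \cite{HHB}, and
borrow the coupling of Dyson Brownian motions from \cite{BEYY} and the use of a Nash
type inequality from \cite{EY}.

Section \ref{main} states the results. Sections \ref{upper} and \ref{lower} prove them,
and the Appendix lists the known results that we quote.

\section{Main results}\label{main}

We consider the model \eqref{model} under the following assumptions. The constants
$c,\tau_1,\tau_2,a,\kappa_0,\kappa_1$ are fixed and known.

\begin{itemize}
\item \textbf{Assumption (a)}: $c_n=n/N\to c\in(0,\infty)$.
\item \textbf{Assumption (b)}: The entries of $X_n$ are independent, real or complex,
with $\E x_{ij}=0$, $\E|x_{ij}|^2=1$ and $\sup_{n,i,j}\E|x_{ij}|^3<\infty$.
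\item \textbf{Assumption (c)}: $\tau_1I\le T_n\le\tau_2I$, where $0<\tau_1<\tau_2$. We
write $\Delta=\tau_2-\tau_1$.
\item \textbf{Assumption (d)}: Every nonzero eigenvalue of $S_n=A_nA_n^*$ is at least
$a>0$, and $r=\operatorname{rank}A_n$ satisfies $\kappa_0N\le r\le\kappa_1N$, where
$0\le\kappa_0<\kappa_1<1$ and $\kappa_0<c$.
\end{itemize}

Let $\mathcal M_n$ be the set of all pairs $(A_n,T_n)$ satisfying (c) and (d), and let
$\mathcal M_n^{\circ}$ be the subset on which $T_nS_n=S_nT_n$. This is equivalent to
$T_nR_nR_n^*=R_nR_n^*T_n$. No upper bound on $\|A_n\|$ is imposed.

\begin{thm}\label{thm1}
Under Assumptions (a) and (b), suppose that either
\begin{itemize}
\item[(i)] $\mathcal P_n=\mathcal M_n$ and $a>\Delta$, or
\item[(ii)] $\mathcal P_n=\mathcal M_n^\circ$ and $a>\theta(\kappa_0)\Delta$.
\end{itemize}
Then there are $\delta>0$ and estimators $\hat r_n$, depending on the data only through
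the eigenvalues of $C_n$, such that
\[
\sup_{\mathcal P_n}\Pb\big(|\hat r_n-r|>n^{1-\delta}\big)=O(n^{-1/4}).
\]
\end{thm}

\begin{thm}\label{thm2}
Under Assumption (a), let the entries of $X_n$ be independent standard complex
Gaussian, and let $a<\theta(\kappa_0)\Delta$. Then there is $\varepsilon>0$ such that
every sequence of estimators $\hat r_n=\hat r_n(Y_n)$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal M_n^\circ}
\Pb\big(|\hat r_n-r|>\varepsilon n\big)>0 .
\]
\end{thm}

\begin{remark}
For complex Gaussian noise, the threshold for uniformly consistent estimation of $r/n$
over $\mathcal M_n^\circ$ is thus $a=\theta(\kappa_0)\Delta$. It decreases with
$\kappa_0$, so a large number of sources can be counted at a lower power than a small
number. Since $\theta(0)=1$, the threshold over $\mathcal M_n$ is $a=\Delta$ when
$\kappa_0=0$. The estimator is given explicitly in \eqref{est}.
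\end{remark}

\begin{remark}
For $\mathcal M_n$ with $\kappa_0>0$, the theorems only place the threshold between
$\theta(\kappa_0)\Delta$ and $\Delta$. We do not treat equality in the thresholds, and
we do not optimize $\delta$.
\end{remark}

In the proofs we drop the index $n$ from matrices and take $n$ large. We write
$\|B\|$ for the spectral norm and $\av{B}=N^{-1}\tr B$ for a square matrix of any
order. The letter $K$ denotes positive constants that may change from line to line. In
Section \ref{upper} they depend only on the constants in Assumptions (a)--(d).

\section{Proof of Theorem \ref{thm1}}\label{upper}

\subsection{The deterministic equations}

For matrices of order $n+N$, split into blocks of orders $n$ and $N$, put
\[
\mathbf Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\quad
\mathbf A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\quad
\cS[B]=\begin{pmatrix}\av{B_{22}}T&0\\0&\av{TB_{11}}I\end{pmatrix}.
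\]
For $\lambda\in\C^+$ let $z=\lambda^2$ and $G=(\mathbf Y-\lambda)^{-1}$. Then
$\av{G_{22}}=\lambda\hat m(z)$, where $\hat m$ is the Stieltjes transform of the ESD of
$Y^*Y$. Let $M=M(\lambda)$ be the solution of
\begin{equation}\label{mde}
M=(\mathbf A-\lambda-\cS[M])^{-1},\qquad \Im M>0 .
\end{equation}
By Lemma \ref{A1}, $\alpha=\av{M_{22}}$ and $\beta=\av{TM_{11}}$ have the form
$\alpha=\lambda\um(z)$ and $\beta=c_n\lambda g(z)$, where $\um$ and $g$ are Stieltjes
transforms of measures on $[0,\infty)$. Define
\[
w=\lambda+\beta,\qquad \omega=\lambda w,\qquad y=-\alpha w,\qquad D=\omega-yT-S .
\]
Block inversion in \eqref{mde} gives
\begin{equation}\label{blocks}
M=-\begin{pmatrix}wD^{-1}&D^{-1}A\\A^*D^{-1}&w^{-1}(I+A^*D^{-1}A)\end{pmatrix},
\end{equation}
and therefore
\begin{equation}\label{sys}
y=1+\av{SD^{-1}},\qquad z=\omega\big(1+\av{TD^{-1}}\big).
\end{equation}
For commuting pairs this is \eqref{zbh} in other variables; compare
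\cite[(2.4), (2.5)]{BHSZ}. Combining \eqref{sys} with $\av{DD^{-1}}=c_n$, we get
\begin{equation}\label{third}
zy/\omega=1-c_n+\omega\av{D^{-1}} .
\end{equation}
In terms of $\zeta=\omega/y=-1/\um(z)$ we have $D=y(\zeta-T)-S$, and \eqref{third}
becomes
\begin{equation}\label{psi}
z=(1-c_n)\zeta+\zeta^2\Psi,\qquad
\Psi=y\av{D^{-1}}=\av{(\zeta-T-S/y)^{-1}} .
\end{equation}
So $\Psi$, as a function of $\zeta$, can be read from the inverse function of $\um$.
For $S=0$, \eqref{psi} is the Mar\v{c}enko--Pastur equation.

\begin{lemma}\label{approx}
If $\Re z\le-1-2\tau_2(1+c)$, then $\E|\hat m(z)-\um(z)|\le KN^{-1/2}$.
\end{lemma}

\begin{proof}
Here $(\Im\lambda)^2\ge-\Re z\ge1+2\|\cS\|$, because $\|\cS\|\le\tau_2\max\{1,c_n\}$.
Let $\mathbf t_i$ be the $i$th column of $T^{1/2}$ placed in the first block, and let
$\mathbf e_j$ be the $j$th basis vector of the second block. Then
\[
\mathbf W=\mathbf Y-\mathbf A=N^{-1/2}\sum_{i,j}
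(x_{ij}\mathbf t_i\mathbf e_j^*+\bar x_{ij}\mathbf e_j\mathbf t_i^*).
\]
Let $B$ be non-random with $\|B\|\le1$. The derivatives of $\av{BG}$ in one entry of
$X$ are $O(N^{-3/2})$, so $\operatorname{Var}\av{BG}\le K/N$ by the Efron--Stein
inequality. Next,
\[
\av{B\mathbf WG}=N^{-3/2}\sum_{i,j}\big(x_{ij}\,\mathbf e_j^*GB\mathbf t_i
+\bar x_{ij}\,\mathbf t_i^*GB\mathbf e_j\big).
\]
To each term we apply the following consequence of Taylor's formula, or its conjugate:
\[
\E[x\varphi(x)]=\E\,\partial_{\bar x}\varphi+\E x^2\;\E\,\partial_x\varphi
+O\big(\E|x|^3\sup\|\nabla^2\varphi\|\big).
\]
The first terms add up to $-\E\av{B\cS[G]G}$. The second terms are bounded in total by
$N^{-2}\E\sum_{i,j}|\mathbf e_j^*G\mathbf t_i||\mathbf e_j^*GB\mathbf t_i|$ and a
similar sum, which are $O(1/N)$ by the Cauchy--Schwarz inequality. The remainders add
up to $O(N^{-1/2})$, since $\|\nabla^2\varphi\|\le K/N$. With the variance bound, this
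gives $\E\av{B(\mathbf W+\cS[\E G])G}=O(N^{-1/2})$.

Let $\tilde M=(\mathbf A-\lambda-\cS[\E G])^{-1}$. Both $\tilde M$ and $M$ have norm at
most $1/\Im\lambda$, and
\[
\tilde M-G=\tilde M(\mathbf W+\cS[\E G])G,\qquad
\tilde M-M=\tilde M\,\cS[\E G-M]\,M .
\]
It follows that $\|\cS[\E G-M]\|\le KN^{-1/2}+\frac12\|\cS[\E G-M]\|$. Hence
$\E\av{G_{22}}-\alpha=O(N^{-1/2})$, and the variance bound completes the proof.
\end{proof}

\subsection{Analytic continuation}

We now regard $\zeta$ as the independent variable. Put $\kappa=r/N$. Decompose $\C^n$
into the kernel of $S$ (index $0$) and the range of $S$ (index $1$). For
$\zeta\notin[\tau_1,\tau_2]$, let $\xi_1(\zeta),\dots,\xi_r(\zeta)$ be the eigenvalues
of
\[
S_{11}^{-1}\big[\zeta-T_{11}-T_{10}(\zeta-T_{00})^{-1}T_{01}\big].
\]
By the Schur complement formula,
\begin{equation}\label{det}
\det(\zeta-T-xS)=\det S_{11}\,\det(\zeta-T_{00})\prod_{j\le r}(\xi_j-x).
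\end{equation}
Define
\[
f(\zeta,y)=y-1+\frac1N\sum_{j\le r}\frac1{1-y\xi_j},\qquad
\Phi(\zeta,y)=\frac1N\sum_{j\le r}\log(1-y\xi_j)+(1-\kappa)\log y-y .
\]
Taking logarithmic derivatives of \eqref{det} at $x=1/y$, we find
\begin{equation}\label{fPhi}
f=y-1-\av{SD^{-1}}=-y\,\partial_y\Phi,\qquad
y\av{D^{-1}}=\av{(\zeta-T_{00})^{-1}}+\partial_\zeta\Phi .
\end{equation}
Thus the first equation in \eqref{sys} is $f=0$.

Suppose that all $\xi_j$ are real. On the interval
$\{y>0:\ 1-y\xi_j>0\text{ for all }j\}$ we have $\partial_y^2\Phi\le-(1-\kappa)/y^2$,
and $\Phi\to-\infty$ at both ends. So $f$ has exactly one zero $y(\zeta)$ there, and
\begin{equation}\label{nondeg}
0<y(\zeta)\le1,\qquad \partial_yf(\zeta,y(\zeta))\ge1-\kappa_1 .
\end{equation}
In particular $y(\zeta)$ is continuous. This applies to real $\zeta<\tau_1$, where all
$\xi_j$ are negative and hence $y(\zeta)\ge1-\kappa$. For such $\zeta$ we define
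$\Psi(\zeta)$ by the second formula in \eqref{psi} with $y=y(\zeta)$. Fix
\[
\zeta_0=-\frac{2+3\tau_2(1+c)}{1-\kappa_1}.
\]

\begin{lemma}\label{cont}
In both cases of Theorem \ref{thm1} there is a bounded domain $\Omega\ni\zeta_0$,
independent of $n$ and of $(A,T)\in\mathcal P_n$, with the following properties. Its
boundary consists of two disjoint piecewise smooth Jordan curves, an inner one
$\Gamma_0$ and an outer one $\Gamma_1$. The function $\Psi$ extends holomorphically to
a neighborhood of $\overline\Omega$, it satisfies $|\Psi|\le K$ on $\overline\Omega$,
and
\begin{equation}\label{period}
\frac N{2\pi i}\oint_{\Gamma_0}\Psi(\zeta)\,d\zeta=n-r .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (i).} Let $\tau=(\tau_1+\tau_2)/2$ and $\zeta_1=\tau-a/2<\tau_1$. We
continue $\Psi$ along the segment $[\zeta_0,\zeta_1]$ and then around the annulus
\[
\mathcal A=\big\{\zeta:\ \big||\zeta-\tau|-a/2\big|<(a-\Delta)/4\big\}.
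\]
If $r=0$, then $\Psi=\av{(\zeta-T)^{-1}}$ and there is nothing to prove. Let $r\ge1$.

On the segment, $-D\ge(1-\kappa_1)(\tau_1-\zeta_1)I$. Hence $\|D^{-1}\|\le K$ in a
bidisc of fixed radius about each point $(\zeta,y(\zeta))$. Since
$SD^{-1}=y(\zeta-T)D^{-1}-I$, the function $f$ is bounded there as well. By
\eqref{nondeg} and the implicit function theorem, $y$ and $\Psi$ extend to bounded
holomorphic functions on a fixed neighborhood of the segment.

Let $\zeta\in\mathcal A$ and let $x\in\C$ with $|x|\ge1$. The matrix $\zeta-\tau-xS$ is
normal, and its eigenvalues have modulus at least $\Delta/2+(a-\Delta)/4$. As
$\|T-\tau\|\le\Delta/2$, we get
\begin{equation}\label{res}
\|(\zeta-T-xS)^{-1}\|\le4/(a-\Delta).
\end{equation}
By \eqref{det}, this implies $|\xi_j|<1$ for all $j$.

We claim that $f(\zeta,\cdot)$ has no zero on the circle $|y|^2=1-\kappa$. For $y$ on
this circle, the map $\xi\mapsto(1-y\xi)^{-1}$ sends the unit disc onto a disc, which
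is convex. Hence $f=y-1+\kappa/(1-y\xi)$ for some $|\xi|<1$. If $f=0$, then
\[
\xi\,y(1-y)=1-\kappa-y=y(\bar y-1),
\]
which forces $|\xi|=1$. This proves the claim.

The claim remains true if all $\xi_j$ are multiplied by $p\in[0,1]$, and for $p=0$ the
only zero is $1-\kappa$. So for every $p$ there is exactly one zero in
$|y|^2<1-\kappa$. It is simple, holomorphic in $\zeta\in\mathcal A$ and continuous in
$(p,\zeta)$. It never vanishes, because $f(\zeta,0)=\kappa-1$. The homotopy in $p$ now
shows two things about the zero for $p=1$. It has winding number zero along
$\mathcal A$. At $\zeta_1$ it is real by symmetry, hence positive, hence equal to
$y(\zeta_1)$. It therefore continues $y(\zeta)$ to $\mathcal A$, and $\Psi$ is bounded
there by \eqref{res}.

Since $|y\xi_j|<1$ and $y$ does not wind, $\Phi(\zeta,y(\zeta))$ is single valued on
$\mathcal A$. By \eqref{fPhi} and $\partial_y\Phi=0$,
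\[
\Psi(\zeta)=\av{(\zeta-T_{00})^{-1}}+\frac{d}{d\zeta}\Phi(\zeta,y(\zeta)).
\]
The $n-r$ eigenvalues of $T_{00}$ lie in $[\tau_1,\tau_2]$, which $\mathcal A$
surrounds, so \eqref{period} follows. We take for $\Omega$ the union of a thinner
annulus and a thin rectangle about $[\zeta_0,\zeta_1]$.

\emph{Case (ii).} Now $T_{01}=0$ and $\xi_j=(\zeta-t_j)/u_j$, where $u_j\ge a$ and
$t_j\in[\tau_1,\tau_2]$ are the paired eigenvalues on the range of $S$. So $y(\zeta)$
is defined and satisfies \eqref{nondeg} for every real $\zeta$. Fix $a'$ with
$\theta(\kappa_0)\Delta<a'<a$. We claim that
\begin{equation}\label{barrier}
y(\zeta)(\zeta-\tau_1)<a'\qquad\text{for all }\zeta\le\tau_2 .
\end{equation}
Otherwise equality holds at some $\zeta\in(\tau_1,\tau_2]$. Put $\vartheta=a'/\Delta$.
At that point $y\ge\vartheta$, and
\[
\frac1{1-y\xi_j}=\frac{u_j}{u_j-a'+y(t_j-\tau_1)}
\ge\frac{u_j}{u_j+(y\Delta-a')}\ge\frac{a'}{y\Delta},
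\]
because $u_j\ge a'$ and $y\Delta-a'\ge0$. The equation $f=0$ then gives
\[
y(1-y)\ge\kappa_0\vartheta,\qquad y\ge\vartheta .
\]
If $\vartheta\ge1/2$, then $\vartheta(1-\vartheta)\ge\kappa_0\vartheta$, so
$\vartheta\le1-\kappa_0\le\theta(\kappa_0)$. If $\vartheta<1/2$, then
$4\kappa_0\vartheta\le1$, and again $\vartheta\le\theta(\kappa_0)$ by \eqref{theta}.
Both contradict the choice of $a'$, and \eqref{barrier} is proved.

By \eqref{barrier}, $1-y\xi_j\ge1-a'/a$ on $[\zeta_0,\tau_2]$. As in case (i),
$y(\zeta)$ extends to a fixed complex neighborhood of this segment, and so does the
bounded function
\[
\Psi(\zeta)-\av{(\zeta-T_{00})^{-1}}=-\frac1N\sum_{j\le r}\frac{y}{u_j(1-y\xi_j)} .
\]
We take for $\Omega$ a thin rectangle about $[\zeta_0,\tau_2]$, with a smaller closed
rectangle about $[\tau_1,\tau_2]$ removed. Then \eqref{period} follows from the residue
theorem.
\end{proof}

\subsection{Completing the proof}

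We first relate $\Psi$ to the data. For $z<0$ we have
$\omega=z(1+c_ng)\in[z-c_n\tau_2,z]$ and $y=-\omega\um>0$. So $\zeta(z)=-1/\um(z)$ is
negative, $y=y(\zeta(z))$, and \eqref{psi} holds with the function $\Psi$ of Lemma
\ref{cont}. Moreover,
\[
(z-c_n\tau_2)/(1-\kappa_1)\le\zeta(z)\le z .
\]
Hence $\zeta(z_0)=\zeta_0$ for some $z_0\in[\zeta_0,-2-2\tau_2(1+c)]$. We have
$|\um|\le1$ on $|z-z_0|\le1$, and $\um'(z_0)\ge\um(z_0)^2=\zeta_0^{-2}$ by the
Cauchy--Schwarz inequality.

The function $\hat m$ is increasing on $(-\infty,0)$. If it takes the value
$-1/\zeta_0$ there, let $\hat z(\zeta)$ be the local solution of $\hat m(z)=-1/\zeta$
with $\hat z(\zeta_0)<0$, and put
\[
\hat\Psi(\zeta)=\zeta^{-2}\big(\hat z(\zeta)-(1-c_n)\zeta\big).
\]
Otherwise put $\hat\Psi=0$. By Lemma \ref{approx}, the mean value property and Markov's
inequality, the event $\sup_{|z-z_0|\le1/2}|\hat m-\um|\le n^{-1/4}$ has probability at
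least $1-Kn^{-1/4}$. On this event, Rouch\'e's theorem shows that $\hat\Psi$ is
holomorphic near a fixed closed disc $U\subset\Omega$ centered at $\zeta_0$, and
\begin{equation}\label{hatpsi}
\sup_U|\hat\Psi-\Psi|\le Kn^{-1/4}.
\end{equation}

Apply Lemma \ref{A2} to the complement of $\Omega$ in the Riemann sphere, in the
variable $(\zeta-\zeta_0)^{-1}$. It gives $\gamma>0$ and polynomials $P_k$ of degree at
most $k$ in this variable, such that $|P_k-1|\le Ke^{-\gamma k}$ on and inside
$\Gamma_0$, and $|P_k|\le Ke^{-\gamma k}$ on and outside $\Gamma_1$. By Cauchy's
estimates for the coefficients, $|P_k|\le Ke^{\gamma_1k}$ on $\partial U$ for some
constant $\gamma_1>0$. Define
\begin{equation}\label{est}
\hat r_n=n+N\,\Re\operatorname*{Res}_{\zeta=\zeta_0}\big(P_k\hat\Psi\big),\qquad
k=\Big\lfloor\frac{\log n}{8\gamma_1}\Big\rfloor .
\end{equation}
By Lemma \ref{cont},
\[
N\operatorname*{Res}_{\zeta=\zeta_0}(P_k\Psi)
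=\frac N{2\pi i}\Big(\oint_{\Gamma_1}-\oint_{\Gamma_0}\Big)P_k\Psi\,d\zeta
=r-n+O(ne^{-\gamma k}).
\]
By \eqref{hatpsi}, replacing $\Psi$ with $\hat\Psi$ changes the left side by at most
$Kn^{3/4}e^{\gamma_1k}\le Kn^{7/8}$. This proves Theorem \ref{thm1} with any
$\delta<\frac18\min\{1,\gamma/\gamma_1\}$. \qed

\section{Proof of Theorem \ref{thm2}}\label{lower}

Throughout this section the noise is complex Gaussian.

\subsection{The case $a<(1-\kappa_0)\Delta$}

Let $r_0=\lceil\kappa_0N\rceil$ and $k=\lfloor\epsilon N\rfloor$, where
$0<\epsilon<\min\{\kappa_1,c\}-\kappa_0$. Split the rows into groups of sizes $r_0$,
$k$, $n-r_0-k$ and the columns into groups of sizes $r_0$, $N-r_0$. Consider
\[
A=\begin{pmatrix}LI&0\\0&0\\0&0\end{pmatrix},\quad
T=\diag(\tau_1I,\tau_2I,\tau_1I),\qquad
A'=\begin{pmatrix}LI&0\\B_1&B_2\\0&0\end{pmatrix},\quad T'=\tau_1I,
\]
where $L$ is a constant and $(B_1,B_2)$ is independent of $X$, with independent complex
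Gaussian entries of variance $\Delta/N$. Both pairs commute. After averaging over
$(B_1,B_2)$, they give the same law of $Y$. Since
\[
\begin{pmatrix}LI&0\\B_1&B_2\end{pmatrix}
=\begin{pmatrix}I&0\\B_1/L&I\end{pmatrix}\begin{pmatrix}LI&0\\0&B_2\end{pmatrix},
\]
the $r_0+k$ nonzero singular values of $A'$ are at least
$\min\{L,s_{\min}(B_2)\}/(1+\|B_1\|/L)$. With probability tending to one
$\|B_1\|\le3\sqrt\Delta$, and
$s_{\min}(B_2)\to\sqrt\Delta(\sqrt{1-\kappa_0}-\sqrt\epsilon)$ in probability; see
\cite[Chapter 5]{BSbook}. For $\epsilon$ small and $L$ large, both pairs therefore lie
in $\mathcal M_n^\circ$ with probability tending to one. Their ranks differ by $k$, so
under one of the two models any estimator errs by at least $k/2$ with probability at
least $1/2$. This proves the theorem for $\kappa_0\le1/2$.

\subsection{Two models with the same LSD}

From now on $\kappa_0>1/2$. By scaling we take $\Delta=1$, so that $a<1/(4\kappa_0)$.

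Let $\mu$ be a measure of mass $c_0<1$ with compact support in
$[0,\infty)\times(0,\infty)$. Let $F_\mu$ be the LSD of \cite{ZBH} for the ratio $c_0$
and $H=\mu/c_0$, and let $\um$ be the Stieltjes transform of
$\underline F_\mu=(1-c_0)\delta_0+c_0F_\mu$. The function $g$ in \eqref{zbh} is the
limit of $n^{-1}\tr T(C_n-z)^{-1}$, so it is the Stieltjes transform of a measure
bounded by a multiple of $F_\mu$. Define $\alpha,\beta,w,\omega,y$ from $\um$ and $g$
as before. Then \eqref{sys}--\eqref{psi} hold with $c_n$ replaced by $c_0$,
$\av{\cdot}$ by the integral against $\mu$, and $D$ by
\[
\ell(u,t)=\omega-yt-u=w\,(\lambda+\alpha t-u/w).
\]
Both factors on the right lie in $\C^+$, so $\ell\neq0$ for $u,t\ge0$. We write $\mu^h$
for the image of $\mu$ under $(u,t)\mapsto(u,t-h)$. We call $\mu$ \emph{regular} if
$\int|q-p|^{-2}d\mu(q)=\infty$ for every $p\in\operatorname{supp}\mu$.

\begin{lemma}\label{iso}
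There are regular measures $\mu,\mu'$ of equal mass $c_0<\min\{\kappa_1,c\}$, supported
on two points and two segments in $(\{0\}\cup[a,\infty))\times[\tau_1,\tau_2]$, such
that
\[
\kappa_0<\mu'\{u>0\}<\mu\{u>0\}.
\]
For every $0\le h<\tau_1$ we have $F_{\mu^h}=F_{\mu'^h}$, and the support of this LSD
is an interval.
\end{lemma}

\begin{proof}
Choose $\kappa\in(\kappa_0,\min\{\kappa_1,c\})$ with $u_*=1/(4\kappa)>a$. Note that
$u_*<1/2$. Choose $b_0<1$ so close to $1$ that $u_*+b_0-\sqrt{b_0}>a$ and
$2\kappa\sqrt{b_0}>1$. For $b\in\{b_0,1\}$, let $\sigma_b$ be the semicircle law in $u$
with center $u_*+b$ and radius $\sqrt b$, placed on the line $t=\tau_2-b$. For complex
$s$ with $|s|>1/2$, put
\begin{equation}\label{conic}
y=1+\frac1{4s},\qquad \omega=u_*+s+\tau_2y .
\end{equation}
Then $\ell(u_*,\tau_2)=s$, $\ell(0,\tau_2)=s+u_*$ and $\ell(u,\tau_2-b)=\phi_b(s)-u$,
where $\phi_b(s)=u_*+b+s+b/(4s)$. The formula for the Stieltjes transform of the
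semicircle law reads
\begin{equation}\label{sc}
\int\frac{d\sigma_b}{\phi_b(s)-u}=\frac1s\qquad(|s|>\sqrt b/2).
\end{equation}
The point $e_b=\phi_b(-b\kappa)=b(1-\kappa)$ lies strictly to the left of the support
of $\sigma_b$, because $b\kappa>\sqrt b/2$. Also
$\phi_b(s)-e_b=(s+u_*)(s+b\kappa)/s$. Define $d\nu_b=b\kappa\,(u-e_b)^{-1}d\sigma_b$.
By partial fractions and \eqref{sc},
\begin{equation}\label{nu}
\int\frac{d\nu_b}{\ell}
=\frac{b\kappa}{\phi_b(s)-e_b}\Big(\frac1{b\kappa}+\frac1s\Big)=\frac1{s+u_*}.
\end{equation}
Letting $s\to\infty$ shows that $\nu_b$ is a probability measure. Put
\[
\Theta=\delta_{(0,\tau_2)}-\frac{\nu_{b_0}-b_0\nu_1}{1-b_0}.
\]
This signed measure has mass zero, and $\Theta\{u>0\}=-1$. By \eqref{nu} it annihilates
$1/\ell$ and $(\tau_2-t)/\ell$. Since $u=\omega-yt-\ell$, it follows that
\begin{equation}\label{null}
\int\frac{(1,t,u)}{\ell}\,d\Theta=0 .
\end{equation}
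Now let
\[
\mu=(1-2\epsilon)\kappa\,\delta_{(u_*,\tau_2)}
+\frac{\epsilon}{4u}(\sigma_{b_0}+\sigma_1)+\epsilon\,\delta_{(0,\tau_2)},
\qquad \mu'=\mu+\epsilon'\Theta .
\]
We take first $\epsilon>0$ and then $\epsilon'>0$ small, so that
$\mu/2\le\mu'\le2\mu$ and the inequalities on the masses hold. Both measures are
regular, since their densities vanish only like square roots at the endpoints.

By \eqref{sc} and \eqref{null}, $\int u\ell^{-1}d\mu=\int u\ell^{-1}d\mu'=1/(4s)=y-1$.
So \eqref{conic} solves the first equation in \eqref{sys} for both measures. For large
$\zeta=\omega/y$ this equation has only one solution $y$ near $1$, which is the one
that comes from the LSD. By \eqref{null}, the two functions $\Psi$ agree near infinity.
Hence $F_\mu=F_{\mu'}$ by \eqref{psi}.

It remains to show that the support is an interval. For $z\in\C^+$, let $\omega,y$ be
the functions attached to $F_\mu$, and set $s=\ell(u_*,\tau_2)$. By analytic
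continuation, \eqref{conic} holds on $\C^+$, and $s\sim z$ at infinity. We cannot have
$|s|=1/2$, since then $\ell$ would vanish at a point of the support of $\sigma_1$. We
cannot have $s$ real, since then $z$ would be real by \eqref{sys}. Hence $|s|>1/2$ and
$\Im s>0$, and so $\Im\ell>0$ on the support of $\mu$. Next,
\begin{equation}\label{pot}
\int\log(z-x)\,d\underline F_\mu(x)
=\frac{zy}{\omega}-y+(1-c_0)\log\omega+\int\log\ell\,d\mu ,
\end{equation}
where $\arg\omega=\arg\lambda+\arg w$ and all other arguments lie in $(0,\pi)$. Indeed,
the right side is stationary in $y$ and $\omega$ by \eqref{sys} and \eqref{third}, so
its derivative is $y/\omega=-\um$. Both sides are $\log z+o(1)$ at infinity.

Let $z$ tend to a point $x>0$ outside the support. Then $\omega,y,s$ and $zy/\omega$
have real limits, with $|s|\ge1/2$. If $s>0$, then $\omega>0$ and $\ell>0$ almost
everywhere, and the imaginary part of \eqref{pot} gives $\underline F_\mu(x,\infty)=0$.
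If $s<0$, then $\ell<0$ almost everywhere, and we get
$\underline F_\mu(x,\infty)\ge c_0$. So all the mass of $F_\mu$ lies on one side of
$x$, and the support is an interval.

Passing to $\mu^h$ and $\mu'^h$ only replaces $\tau_2$ by $\tau_2-h$ in this argument.
\end{proof}

\subsection{Contiguity}

Equality of LSDs does not by itself exclude a test based on finer features of the
spectrum. The next lemma excludes it. In this subsection the number of rows is
$n=\lfloor c_0N\rfloor$. Place $n$ points $(u_i,t_i)$ in the support of $\mu$, at the
atoms and at quantiles of the segments, so that their empirical distribution is within
Wasserstein-1 distance $K/n$ of $\mu/c_0$. Let $A=(\diag(\sqrt{u_i}),0)$ and
$T=\diag(t_i)$. Construct $(A',T')$ from $\mu'$ in the same way. Let $\Pb_n$ and
$\Pb_n'$ be the joint laws of the singular values of $Y$ in the two models.

\begin{lemma}\label{contig}
The sequences $\Pb_n$ and $\Pb_n'$ are mutually contiguous.
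\end{lemma}

\begin{proof}
Let $h_0=\tau_1/3$, and let $\mathcal B(h)$ be an $n\times N$ matrix of independent
standard complex Brownian motions, independent of $X$. The process
\[
Y(h)=A+N^{-1/2}\big[(T-2h_0)^{1/2}X+\mathcal B(h)\big],\qquad 0\le h\le2h_0,
\]
follows the model \eqref{model} with noise covariance $T-2h_0+h\ge h_0$. Its singular
values $x_1>\dots>x_n$ solve the equation of Lemma \ref{A4}. Define $x'(h)$ from
$(A',T')$, and couple the two processes by driving their equations with the same
Brownian motions. Put $v=x-x'$ and $V=N\sum_iv_i^2$. Subtracting the equations and
dropping nonpositive terms gives
\begin{equation}\label{energy}
\frac{dV}{dh}\le-\mathcal E,\qquad
\mathcal E=\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)(x_i'-x_j')}\ge0 .
\end{equation}
We shall prove that $V(h_0)$ is bounded in probability. All estimates below are uniform
in $h\in[0,h_0]$ and hold for both models.

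There are constants $0<x_-<x_+$ such that, at each fixed $h$, all $x_i$ lie in
$[x_-,x_+]$ with probability $1-o(1)$. The upper bound is standard. For the lower bound,
$\Pb(\|e^*Y(h)\|\le2x_-)\le(Kx_-)^{2N}$ for each unit vector $e$. A net of mesh
$x_-/x_+$ needs at most $(K/x_-)^{2n}$ points, and $c_0<1$.

\emph{Step 1: $M$ is bounded.} Let $M$ solve \eqref{mde} for the model at time $h$, and
write $\alpha_n=\av{M_{22}}$. In Steps 1 and 2, $T$ denotes the noise covariance at time
$h$. From $\beta=-\av{T(\lambda+\alpha_nT-S/w)^{-1}}$, and from $M_{22}=-1/w$ on the
kernel of $A$, we get
\begin{equation}\label{ims}
\Im w\ge\Im\beta\ge|w|^2\av{T^2|D|^{-2}}\,\Im\alpha_n,\qquad
\Im\alpha_n\ge(1-c_n)\,\Im w/|w|^2 .
\end{equation}
Hence $\av{|D|^{-2}}\le K$, and $|y|\le K$ by \eqref{sys}. The diagonal entries $\ell_i$
of $D$ are therefore Lipschitz in $q_i=(u_i,t_i)$, so that
\[
\frac1N\sum_j\big(|\ell_i|+K|q_j-q_i|\big)^{-2}\le K\qquad\text{for all }i .
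\]
Suppose that $\ell_i\to0$ along some sequence of $n,i,h,\lambda$ with $n\to\infty$. A
limit point of $q_i$ would then violate regularity. So $\|D^{-1}\|\le K$ on $\C^+$ for
large $n$.

Now let $x_-/2\le|\lambda|\le2x_+$. The identity $\lambda=w(1+\av{TD^{-1}})$ bounds
$|w|$ from below. It also bounds $|w|$ from above, since $D^{-1}$ is small when
$\omega=\lambda w$ is large. By \eqref{blocks}, $\|M\|\le K$ in this region.

\emph{Step 2: a lower bound near the support.} Let $\Sigma_n$ be the support of the
measure that represents $M$. We show that for a small constant $\eta_0$,
\begin{equation}\label{low}
\Im\alpha_n(E+i\eta)\ge\sqrt\eta/K\quad\text{if }E\in[x_-,x_+],\quad
\operatorname{dist}(E,\Sigma_n)\le\eta\le\eta_0 .
\end{equation}
Put $Q(\lambda)=I+\cS[\Im M]/\Im\lambda$ and $\mathcal K_\lambda[B]=\cS[M^*BM]$. By
\eqref{mde}, $\Im M=(\Im\lambda)M^*QM$, so $Q=I+\mathcal K_\lambda[Q]$. The map
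$\mathcal K_\lambda$ preserves positivity, and
$\mathcal K_\lambda[Q]\le(1-\|Q\|^{-1})Q$. Hence $Q=\sum_{k\ge0}\mathcal K_\lambda^k[I]$,
and $Q\le B$ whenever $B\ge0$ and $B\ge I+\mathcal K_\lambda[B]$. By Lemma \ref{A1} and
Step 1, $\|\partial_\lambda M\|\le\|\Im M\|/\Im\lambda\le K\|Q\|$.

Let $\lambda=E+i\eta$ and $q=\|Q(\lambda)\|$. Move $\lambda'$ away from $\lambda$ along
a segment in $\C^+$ of length at most $3\eta$. As long as $\|Q(\lambda')\|\le3q$, we
have $\|M(\lambda')-M(\lambda)\|\le Kq\eta$, and therefore
\[
I+\mathcal K_{\lambda'}[2Q(\lambda)]\le2Q(\lambda)-(1-Kq^2\eta)I .
\]
If $Kq^2\eta\le1$, this gives $Q(\lambda')\le2Q(\lambda)$, and by continuity this bound
holds on the whole segment. Then $\Im M(\lambda')\to0$ as $\lambda'$ approaches
$[E-2\eta,E+2\eta]$, which contradicts $\operatorname{dist}(E,\Sigma_n)\le\eta$. So
$q\ge\eta^{-1/2}/K$. On the other hand, $q\le1+K\Im\alpha_n/\eta$ by \eqref{ims}. This
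proves \eqref{low}.

\emph{Step 3: good times.} Let $\alpha(\lambda)=\lambda\um(\lambda^2)$ be attached to
the LSD at time $h$. By Lemma \ref{iso} it is the same for both models, and the limiting
distribution of the $x_i$ is supported on an interval $J\subset[x_-,x_+]$. We have
\begin{equation}\label{w1}
|\alpha_n-\alpha|\le K/(N\eta^2),\qquad \eta=\Im\lambda .
\end{equation}
To see this, note that $\alpha_n$ is attached in the same way to the LSD of the discrete
measure. For two diagonal models of growing size with the same Gaussian matrix, Mirsky's
inequality bounds the $\ell^1$ distance between their singular values by
$K\sum_i(|\sqrt{u_i}-\sqrt{\tilde u_i}|+|\sqrt{t_i}-\sqrt{\tilde t_i}|)$, a missing row
being counted as zero. So the two limiting distributions of singular values are at
Wasserstein-1 distance $O(1/N)$, which gives \eqref{w1}. Passing to the limit in
\eqref{low}, we also get $\Im\alpha(E+i\eta)\ge\sqrt\eta/K$ for $E\in J$ and
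$\eta\le\eta_0$.

Let $\hat\alpha=\av{G_{22}}$, a function of $x(h)$. The Gaussian Poincar\'e inequality
gives $\operatorname{Var}\hat\alpha\le K/(N^2\eta^4)$. With Lemma \ref{A3} and
\eqref{w1}, this yields $\E|\hat\alpha-\alpha|\le K/(N\eta^5)$ for $\eta\le2$. By the
mean value property on discs of radius $\eta/2$, the random variable
\[
Z=\sup\big\{N\eta^7|\hat\alpha-\alpha|(E+i\eta):\ |E|\le x_+,\ 0<\eta\le1\big\}
\]
satisfies $\E Z\le K$.

Fix $L\ge1$. Call a time $h$ \emph{good} if, in both models, $Z\le L$ and all singular
values lie in $[x_-,x_+]$ and within $n^{-1/5}$ of $\Sigma_n$. By Lemma \ref{A3}, each
$h$ is good with probability at least $1-K/L-o(1)$. By Fubini's theorem and Markov's
inequality, the good times in $[0,h_0]$ have measure at least $h_0/2$ with probability
at least $1-K/L-o(1)$.

Let $h$ be good, let $n^{-1/10}\le\eta\le\eta_0$, and let $E$ be a point of $J$ or one
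of the $x_i$. Then $\Im\alpha$ and $\Im\hat\alpha$ at $E+i\eta$ are at least
$\sqrt\eta/K$. The nonpositive eigenvalues of $\mathbf Y$ contribute only $O(\eta)$ to
$\Im\hat\alpha$. After decreasing $\eta_0$, we obtain
\begin{equation}\label{dens}
\sum_j\frac{\eta}{(x_j-E)^2+\eta^2}\ge\frac{N\sqrt\eta}{K}.
\end{equation}
Put $\psi_{E,\eta}(x)=\arctan\frac{E-x}\eta+\arctan\frac{E+x}\eta$. Integrating the
difference of the two functions $\Im\hat\alpha$ from $i\eta$ to $E+i\eta$ gives
\begin{equation}\label{count}
\Big|\sum_j\big[\psi_{E,\eta}(x_j)-\psi_{E,\eta}(x_j')\big]\Big|\le KL\eta^{-7}
\qquad(0\le E\le x_+,\ 0<\eta\le1).
\end{equation}

\emph{Step 4: at good times $\max_i|v_i|\le n^{-1/100}$.} The sum $\sum_j|v_j|$ is the
$L^1$ distance between the two counting functions. As a function of $E\in[0,x_+]$,
$\pi^{-1}\psi_{E,\eta}(x)$ is within $L^1$ distance $K\eta\log(1/\eta)$ of the indicator
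of $\{x\le E\}$. So \eqref{count} with $\eta=n^{-1/8}$ gives
\begin{equation}\label{l1}
\sum_j|v_j|\le KLn^{7/8}\log n .
\end{equation}
Now take $\eta=n^{-1/20}$, and let $\rho$ be a large constant multiple of $\eta^{1/4}$.
The lower bound on $\Im\alpha$ shows that every $x_i$ and every $x_i'$ is within $\rho$
of $J$. By \eqref{dens}, each $E\in J$ has at least $N\eta^{3/2}/K$ of the $x_j$ within
distance $\rho$.

Suppose that $x_i'>x_i+6\rho$. Since $J$ is an interval, it contains
$E=(x_i+x_i')/2$. Every $x_j$ within $\rho$ of $E$ exceeds $x_i$, so $x_j'>x_i'$ and
$|v_j|\ge2\rho$. Thus $\sum_j|v_j|\ge n^{73/80}/K$, which contradicts \eqref{l1}. By
symmetry, $|v_i|\le6\rho\le n^{-1/100}$ for all $i$.

\emph{Step 5: decay of $V$.} Let $h$ be good and $n^{-1/100}\le\eta\le\eta_0$. We have
\[
-\psi_{E,\eta}'(x)=\frac{\eta}{(x-E)^2+\eta^2}\cdot\frac{4xE}{(x+E)^2+\eta^2}.
\]
By Step 4 and the mean value theorem,
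$\psi_{x_i,\eta}(x_j')-\psi_{x_i,\eta}(x_j)=w_{ij}v_j$, where $w_{ij}$ lies between two
positive constant multiples of $\eta/((x_i-x_j)^2+\eta^2)$. By \eqref{dens} and
\eqref{count},
\[
W_i=\sum_jw_{ij}\ge N\sqrt\eta/K,\qquad \Big|\sum_jw_{ij}v_j\Big|\le KL\eta^{-7}.
\]
Write $W_iv_i=\sum_jw_{ij}v_j+\sum_jw_{ij}(v_i-v_j)$. The Cauchy--Schwarz inequality
gives
\[
v_i^2\le\frac{KL^2}{N^2\eta^{15}}
+\frac{K\sqrt\eta}N\sum_j\frac{(v_i-v_j)^2}{(x_i-x_j)^2+\eta^2}.
\]
By Step 4, $(x_i-x_j)(x_i'-x_j')\le2((x_i-x_j)^2+\eta^2)$. Summing over $i$, we find a
constant $K_1\ge1$ with
\[
V\le K_1L^2\eta^{-15}+K_1\sqrt\eta\,\mathcal E .
\]
If $V\ge2K_1L^2\eta_0^{-15}$, choose $\eta=\max\{(2K_1L^2/V)^{1/15},n^{-1/100}\}$. Then
$\mathcal E\ge V/(2K_1\sqrt\eta)$. Since $V\le Kn^2$, we have $\eta\le K_LV^{-1/200}$,
where $K_L$ denotes constants that depend on $L$. So \eqref{energy} gives
\[
\frac{d}{dh}V^{-1/400}\ge1/K_L
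\]
at every such good time. As $V$ is nonincreasing, $V(h_0)\le K_L$ whenever the good
times have measure at least $h_0/2$. Hence $V(h_0)$ is bounded in probability.

\emph{Step 6.} Given the processes up to time $h_0$, the vector $x(2h_0)$ has the law of
the singular values of $(\diag(x(h_0)),0)+\sqrt{h_0/N}\,\tilde X$, with $\tilde X$
standard complex Gaussian. The same holds for $x'$. The likelihood ratio between these
two Gaussian matrices has second moment $\exp(2V(h_0)/h_0)$. So for every Borel set $O$
and every $V_1>0$,
\[
\Pb_n'(O)\le\Pb\big(V(h_0)>V_1\big)+e^{V_1/h_0}\,\Pb_n(O)^{1/2},
\]
and the same holds with the two models exchanged. This proves the lemma.
\end{proof}

\subsection{Completing the proof}

We return to the original $n$. Take the two pairs of Lemma \ref{contig}, which have
$n_0=\lfloor c_0N\rfloor<n$ rows. Replace each pair $(A,T)$ by
$(U_1AU_2^*,U_1TU_1^*)$, with $U_1,U_2$ independent Haar unitary matrices. Then append
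$n-n_0$ rows with no signal and with noise variance $\tau_2$. For large $n$ the
resulting pairs lie in $\mathcal M_n^\circ$, and their ranks differ by
$\epsilon'N+O(1)$.

In both models the law of the first $n_0$ rows is invariant under left and right unitary
multiplication. So the whole data matrix is obtained from the singular values of these
rows by the same Markov kernel, and its two laws are mutually contiguous. Let
$\varepsilon=\epsilon'/(3c)$. If the conclusion of Theorem \ref{thm2} failed, then along
a subsequence the event that $\hat r_n$ exceeds the mean of the two ranks would have
probability tending to $1$ under one law and to $0$ under the other. This contradicts
contiguity. \qed

\appendix
\section{Appendix}

The following results are known. The notation is that of Section \ref{upper}.

\begin{lemma}[\cite{HRS}; see also {\cite[Section 3]{HHB}}]\label{A1}
Equation \eqref{mde} has a unique solution. It is the Stieltjes transform of a compactly
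supported nonnegative matrix-valued measure of total mass $I$. As functions of
$z=\lambda^2$, the blocks $\lambda^{-1}M_{11}$ and $\lambda^{-1}M_{22}$ are Stieltjes
transforms of such measures on $[0,\infty)$.
\end{lemma}

\begin{lemma}[Bernstein--Walsh; see {\cite[Section 6.3]{Ran}}]\label{A2}
Let $\varphi$ be holomorphic near a compact subset of $\C$ with connected complement.
Then there are $K,\gamma>0$ and polynomials $P_k$ of degree at most $k$ such that
$|P_k-\varphi|\le Ke^{-\gamma k}$ on that set.
\end{lemma}

\begin{lemma}[Theorems 2.1 and 2.8 of \cite{BBH}]\label{A3}
Let $X$ be standard complex Gaussian, and let $\|T\|$ and $c_n$ be bounded. Then
$\|\E G-M\|\le KN^{-1}(\Im\lambda)^{-5}$ on $\C^+$. With probability at least $1-1/N$,
every eigenvalue of $\mathbf Y$ is within $KN^{-1/4}(\log N)^{3/4}$ of the support of
the measure that represents $M$.
\end{lemma}

In the notation of \cite{BBH}, $\sigma(\mathbf Y)=O(1)$ and
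$\sigma_*(\mathbf Y)\le v(\mathbf Y)=O(N^{-1/2})$, and $M$ is the matrix-valued
Stieltjes transform of $\mathbf Y_{\rm free}$.

\begin{lemma}[\cite{KO,Dem}]\label{A4}
Let $n<N$, and let $Y_0$ have distinct positive singular values. The singular values of
$Y_0+N^{-1/2}\mathcal B(h)$ stay distinct and positive. Their law is that of the unique
strong solution of
\[
dx_i=\frac{dB_i}{\sqrt{2N}}+\frac1{2N}\Big[\sum_{j\ne i}\Big(\frac1{x_i-x_j}
+\frac1{x_i+x_j}\Big)+\frac{N-n+1/2}{x_i}\Big]dh,
\]
where $B_1,\dots,B_n$ are independent standard real Brownian motions.
\end{lemma}

\end{document}
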